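# Metric Facility Location with Product Blending

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifted blending inequalities of Papageorgiou, Toriello, Nemhauser and Savelsbergh concern one consumer who mixes raw materials to reach a minimum quality. We ask whether they bound the integrality gap when many consumers share the fixed costs of the suppliers. For uncapacitated suppliers, metric shipping costs and one quality attribute, they do. They reduce an unbounded gap to at most $5+\sqrt{10}<8.17$, and a stronger relaxation gives a 6.44-approximation algorithm. In the same setting, a fractional solution can be rounded with a factor $1+\varepsilon$ in fixed cost and a factor $30(1+1/\varepsilon)$ in the shipping cost of every consumer. With two attributes the answer is negative. Even when the exact convex hull is used for each consumer, the worst-case gap is logarithmic in the number of suppliers and consumers, and this order is attained on a line.

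## 1 Introduction and Problem Statement

A plant that blends its inputs can meet a specification by adding a little pure material from a distant source to poor material bought nearby. The useful range of a source then depends on its purity, on the specification, and on which other sources are open. This dependence separates the choice of sources for a network of blending plants from classical facility location.

Let $S$ be a set of $m$ suppliers and $C$ a set of $n$ consumers. Supplier $i$ has purity $\tilde p_i$, unlimited supply, and a fixed opening cost $f_i\ge0$. Consumer $j$ needs $D_j>0$ units of average purity at least $\tilde p_j^{\min}$. As in [12], put $p_{ij}=\tilde p_i-\tilde p_j^{\min}$. The *good* suppliers of $j$ are $S_j^+=\{i:p_{ij}\ge0\}$, assumed nonempty, and the *bad* ones are $S_j^-=S\setminus S_j^+$. Shipping one unit costs $d_{ij}=d(i,j)$, where $d$ is a metric on $S\cup C$ in which zero distances are allowed. All data are rational.

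Let $x_{ij}$ be the fraction of the demand of $j$ supplied by $i$, and let $y_i$ indicate whether $i$ is open. *Facility location with blending* is the problem

$$
\begin{aligned}
\text{(FLwB)}\qquad \min\ & \sum_{i\in S} f_iy_i+\sum_{j\in C}D_j\sum_{i\in S}d_{ij}x_{ij}\\
\text{s.t. }\ & \sum_{i\in S}p_{ij}x_{ij}\ge0,\qquad \sum_{i\in S}x_{ij}=1, && \forall j\in C,\\
& 0\le x_{ij}\le y_i,\qquad y_i\in\{0,1\}, && \forall i\in S,\ j\in C.
\end{aligned}\tag{1}
$$

The *integrality gap* of a relaxation is the ratio of the optimum of (1) to that of the relaxation.

Papageorgiou et al. [12] place the fixed costs on arcs. With one consumer, arcs and suppliers coincide, so their *lifted blending inequalities* [12, Theorem 1] are valid for (1):

$$
\sum_{i\in T}x_{ij}+\sum_{k\in S_j^-}\min\Big\{1,\frac{|p_{kj}|}{|p_{lj}|}\Big\}x_{kj}\le\sum_{i\in S_j^+\setminus T}\frac{p_{ij}}{|p_{lj}|}x_{ij}+\sum_{i\in T}y_i \tag{2}
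$$

for all $j\in C$, $T\subseteq S_j^+$ and $l\in S_j^-$. Their validity proof and polynomial separation routine do not use their assumption that the purity differences are distinct and nonzero. We write (LB) for the linear relaxation of (1) strengthened by (2).

The experiments in [12] show that these inequalities, together with a second facet class, close much of the gap in the arc model. Each of them, however, sees only one consumer. *Do they bound the integrality gap when arbitrarily many consumers, with different specifications, share the opening decisions?*

Without blending, (1) is metric uncapacitated facility location. Shmoys, Tardos and Aardal [15] obtained the first constant factor for it, using the filtering method of Lin and Vitter [10]. For the much sharper bounds now available, see [4, 6, 9]. Constant factors are also known for *priority* models, in which one supplier must meet a consumer's specification on its own [13, 14], and for models in which a consumer uses several suppliers with prescribed weights [5]. In none of these do the proportions shipped depend on the qualities of the open suppliers. The closest analogue of our question is the use of flow cover inequalities, and of stronger relaxations, to bound the gap of capacitated problems [1, 3].

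We know of no earlier constant-factor guarantee for (1). In Section 2 we show that the gap of (LB) is at most $5+\sqrt{10}$, and we give a second rounding that nearly preserves the fixed cost. In Section 3 we derive a 6.44-approximation and treat two-sided specifications and hard budgets. In Section 4 we show that with two attributes no family of single-consumer inequalities gives a constant gap. Section 5 lists open questions.

## 2 The Model with One Attribute

For a vector $w$ and a set $T$, write $w(T)=\sum_{i\in T}w_i$. Let $\operatorname{cost}_j(O)$ be the least unit shipping cost of a feasible blend for $j$ that uses only suppliers in $O\subseteq S$, or $+\infty$ if there is none.

### 2.1 Cones

Linear programming duality gives

$$
\operatorname{cost}_j(O)=\sup_{\mu>0}\ \min_{i\in O}\,(d_{ij}-\mu p_{ij}), \tag{3}
$$

where $\mu=0$ may be omitted by continuity. Thus $\operatorname{cost}_j(O)\le\theta$ if and only if $O$ meets $\{i:d_{ij}\le\theta+\mu p_{ij}\}$ for every $\mu>0$.

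Fix radii $R_j\ge0$ for $j\in C$. For a pair $a=(j,\lambda)$ with $j\in C$ and $\lambda>0$, write $j_a=j$, $\lambda_a=\lambda$ and $d(a,i)=d_{ij}$, and define

$$
\rho_a(i)=R_j+\lambda p_{ij},\qquad N_a=\{i\in S:d(a,i)\le\rho_a(i)\}.
$$

We call $N_a$ a *cone* of *slope* $\lambda$. It is a ball about $j$ whose radius grows linearly with the purity of the supplier:

$$
\rho_a(k)-\rho_a(i)=\lambda_a(\tilde p_k-\tilde p_i). \tag{4}
$$

A vector $w\in\mathbb R_+^S$ *supports* the radii $R$ if $w(N_a)\ge1$ for every cone. By (3), the incidence vector of $O$ supports $R$ exactly when $\operatorname{cost}_j(O)\le R_j$ for all $j$. The lifted blending inequalities yield a fractional version of this property.

**Proposition 1** *Let $(x,y)$ be feasible for* (LB)*, let $\bar d_j=\sum_i d_{ij}x_{ij}$, and let $0<\alpha<1$. Then $y/\alpha$ supports the radii $R_j=\bar d_j/(1-\alpha)$.*

**Proof** Fix $j$. We first show that

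$$
y(T)+\sum_{i\in S\setminus T}(1+\nu p_{ij})^+x_{ij}\ge1,\qquad\forall\,T\subseteq S,\ \nu\ge0. \tag{5}
$$

Suppose $T\subseteq S_j^+$. At $\nu=0$, (5) follows from $x_{ij}\le y_i$. At $\nu=1/|p_{lj}|$ with $l\in S_j^-$, it is (2) rewritten using $\sum_i x_{ij}=1$. The left side is affine between consecutive such values and nondecreasing after the last, so (5) holds for all $\nu\ge0$. Adding a bad supplier $k$ to $T$ cannot decrease the left side, since $(1+\nu p_{kj})^+x_{kj}\le y_k$. This proves (5).

Now take $\lambda>0$ and $\theta>R_j$. Apply (5) with $\nu=\lambda/\theta$ and $T=\{i:d_{ij}\le\theta+\lambda p_{ij}\}$. For $i\notin T$ we have $(1+\nu p_{ij})^+\le d_{ij}/\theta$. Hence $y(T)\ge1-\bar d_j/\theta\ge\alpha$. When $\theta$ is close enough to $R_j$, the set $T$ equals $N_{(j,\lambda)}$. ☐

### 2.2 A Rounding Procedure

The next proposition turns weight in a set $A_a$ into an open supplier in a larger set $B_a$. Its hypothesis relaxes the ordering property of totally balanced matrices used by Hoffman, Kolen and Sakarovitch [8].

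**Proposition 2** *Let $\preceq$ be a linear order on $S$, let $w\in\mathbb Q_+^S$, and let $(A_a,B_a)$, $a\in J$, be finitely many pairs of subsets of $S$ with $w(A_a)\ge1$. Suppose that for every $i\in S$, every nonempty $J'\subseteq\{a\in J:i\in A_a\}$ contains a* leader *$b$, meaning that*

$$
\{k\in A_a:k\preceq i\}\subseteq B_b,\qquad\forall a\in J'.
$$

*Then a set $O$ that meets every $B_a$ and satisfies $f(O)\le f^{\mathsf T}w$ can be found in polynomial time.*

**Proof** Taking $J'=\{a\}$ shows that $A_a\subseteq B_a$. We give each supplier a set $I_i\subseteq[0,1)$, initially empty, that is a finite union of half-open intervals of total length $|I_i|\le w_i$. Call $a$ *finished* once $\bigcup_{k\in B_a}I_k=[0,1)$.

Process the suppliers in the order $\preceq$. At supplier $i$, repeat the following step while $|I_i|<w_i$ and the set $J'$ of unfinished indices $a$ with $i\in A_a$ is nonempty. Find a leader $b$ of $J'$. Add points of $[0,1)\setminus\bigcup_{k\in B_b}I_k$ to $I_i$, from left to right, until $|I_i|=w_i$ or $b$ is finished. There are at most $m+|J|$ steps, and each creates at most one new endpoint.

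Suppose that $a$ is never finished. Then $|I_i|=w_i$ for every $i\in A_a$. By the leader property, the points added to $I_i$ avoided $I_k$ for all earlier $k\in A_a$. The sets $I_i$, $i\in A_a$, are therefore disjoint and have total length at least 1. They cover $[0,1)$, a contradiction.

Thus $O_u=\{i:u\in I_i\}$ meets every $B_a$, for each $u\in[0,1)$. The average of $f(O_u)$ is at most $f^{\mathsf T}w$. There are at most $m+|J|+1$ distinct sets $O_u$, and we return the cheapest. ☐

### 2.3 The Integrality Gap

Our main results are the following. In both, $w$ and $R$ are rational, and $K=1+\sqrt{10}$.

**Theorem 1 (Constant Integrality Gap)** *In metric FLwB with one attribute, suppose that $w$ supports $R$. Then one can find in polynomial time a set $O$ with*

$$
f(O)\le4f^{\mathsf T}w,\qquad\operatorname{cost}_j(O)\le KR_j\quad\forall j\in C.
$$

*Consequently, every feasible point of* (LB) *can be rounded in polynomial time to a solution of* (1) *that costs at most $5+\sqrt{10}$ times as much.*

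**Theorem 2 (Preserving the Fixed Cost)** *Under the same hypotheses, one can find in polynomial time a set $O$ with*

$$
f(O)\le f^{\mathsf T}w,\qquad\operatorname{cost}_j(O)\le30R_j\quad\forall j\in C.
$$

*Consequently, for rational $\varepsilon>0$, every feasible point of* (LB) *can be rounded so that $f(O)\le(1+\varepsilon)f^{\mathsf T}y$ and $\operatorname{cost}_j(O)\le30(1+1/\varepsilon)\bar d_j$ for all $j$.*

An example shows why (2) is needed, and why the usual rounding by balls does not apply.

**Example.** Place one consumer and two suppliers at the same point, with purity differences $(1,-\varepsilon)$ and fixed costs $(1,0)$. The optimum is 1. The point

$$
x_1=y_1=\frac{\varepsilon}{1+\varepsilon},\qquad x_2=\frac1{1+\varepsilon},\qquad y_2=1
$$

is feasible for the plain relaxation and costs less than $\varepsilon$. It also satisfies $(1+\varepsilon)x_2\le y_2$, the only inequality here from the second facet class of [12]. Inequality (2) forces $y_1\ge1$.

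Next, place a bad supplier with purity difference $-1$ at the consumer. For $i=1,\dots,h$, place a good supplier with purity difference $10^i-1$ at distance $10^i$. Each good supplier, blended with the bad one, gives unit shipping cost 1. The average of these $h$ solutions satisfies every valid inequality and has $y_i=1/h$ for each good supplier. As $h$ grows, the weight of good suppliers in any ball of fixed radius tends to zero.

We therefore round cones directly. The difficulty is that cones can cross: one may be wider at low purity and the other at high purity. The first proof removes the harmful crossings with a preliminary set of suppliers. The second avoids them by changing the order of the suppliers.

In both proofs the sets to be met have the form $\{i:d_{ij}\le\theta_j+\kappa\lambda p_{ij}\}$ for a constant $\kappa>0$. Over all consumers, these sets change at no more than $mn$ positive values of $\lambda$. Let $\Lambda$ consist of those values and one rational from each open interval into which they divide $(0,\infty)$. By (3), meeting the sets for all $\lambda\in\Lambda$ ensures $\operatorname{cost}_j(O)\le\theta_j$.

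**Proof of Theorem 1:** It suffices to meet

$$
B_a=\{k:d(a,k)\le K\rho_a(k)\},\qquad\forall a\in C\times\Lambda.
$$

Order the suppliers by nonincreasing purity. Let $g_a$ be the first element of $N_a$ at which the cumulative weight of $N_a$ reaches $1/2$. Then both

$$
U_a=\{k\in N_a:k\preceq g_a\}\qquad\text{and}\qquad L_a=\{k\in N_a:k\succeq g_a\}
$$

have weight at least $1/2$. Put $r_a=\rho_a(g_a)$. By (4), $\rho_a\ge r_a$ on $U_a$, and $0\le\rho_a\le r_a$ on $L_a$.

*First pass.* Apply Proposition 2 with weights $2w$ to the pairs $(L_a,B'_a)$, where

$$
B'_a=\{k:d(a,k)\le3r_a,\ \rho_a(k)\ge0\}.
$$

Given $i$ and $J'$, an index $b\in J'$ with largest $r_b$ is a leader. Indeed, let $a\in J'$ and $k\in L_a$ with $k\preceq i$. Then $\rho_b(k)\ge\rho_b(i)\ge0$, and the standard three-step estimate [7] gives

$$
d(b,k)\le d(b,i)+d(a,i)+d(a,k)\le3r_b.
$$

We obtain a set $O_1$ that meets every $B'_a$, with $f(O_1)\le2f^{\mathsf T}w$.

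*Second pass.* Let $J=\{a\in C\times\Lambda:B_a\cap O_1=\emptyset\}$. We apply Proposition 2 with weights $2w$ to the pairs $(U_a,B_a)$, $a\in J$.

Fix $i$ and $J'$, and let $c\in J'$ have the largest slope. Among the indices in $J'$ of slope at least $\lambda_c/K$, let $b$ maximize $\rho_b(i)$. We claim that

$$
2\rho_a(i)\le(K-1)\rho_b(i),\qquad\forall a\in J'. \tag{6}
$$

If $\lambda_a\ge\lambda_c/K$, this follows from the choice of $b$ and $K\ge3$. Otherwise take $o\in O_1\cap B'_c$. Since $r_c\le\rho_c(i)$,

$$
d(a,o)\le d(a,i)+d(c,i)+d(c,o)\le\rho_a(i)+4\rho_c(i).
$$

Since $\rho_c(o)\ge0$, (4) gives $\tilde p_i-\tilde p_o\le\rho_c(i)/\lambda_c$. Using $\lambda_a<\lambda_c/K$, we get

$$
K\rho_a(o)\ge K\rho_a(i)-\rho_c(i).
$$

Because $a\in J$, we also have $d(a,o)>K\rho_a(o)$. These three inequalities give

$$
(K-1)\rho_a(i)<5\rho_c(i)\le5\rho_b(i),
$$

and (6) follows from $(K-1)^2=10$.

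Now let $a\in J'$ and $k\in U_a$ with $k\preceq i$, and put $\delta=\tilde p_k-\tilde p_i\ge0$. By (6) and $\lambda_a\le\lambda_c\le K\lambda_b$,

$$
d(b,k)\le\rho_b(i)+2\rho_a(i)+\lambda_a\delta\le K\rho_b(i)+K\lambda_b\delta=K\rho_b(k).
$$

Thus $b$ is a leader. We obtain a set $O_2$ that meets $B_a$ for all $a\in J$, with $f(O_2)\le2f^{\mathsf T}w$. Take $O=O_1\cup O_2$.

For the last assertion, use Proposition 1 with $\alpha=4/(4+K)$, for which $4/\alpha=K/(1-\alpha)=5+\sqrt{10}$. The procedure runs unchanged with exact arithmetic in $\mathbb Q(\sqrt{10})$. ☐

**Proof of Theorem 2:** Define

$$
\sigma_{(j,\lambda)}(k)=30R_j+15\lambda p_{kj}=15\rho_{(j,\lambda)}(k)+15R_j.
$$

It suffices to meet $B_a=\{k:d(a,k)\le\sigma_a(k)\}$ for every $a\in C\times\Lambda$.

The difference $\sigma_{(j,\lambda)}(k)-\sigma_{(j',\lambda)}(k)$ does not depend on $k$. If it exceeds $d(j,j')$, say that $(j',\lambda)$ *dominates* $(j,\lambda)$. In that case $B_{(j',\lambda)}\subseteq B_{(j,\lambda)}$. Domination is acyclic, so it suffices to meet $B_a$ for $a$ in the set $J$ of undominated pairs. For $a\in J$, the triangle inequality gives

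$$
\sigma_a(k)-d(a,k)\le\sigma_{(j',\lambda_a)}(k)+d(j',k),\qquad\forall j'\in C,\ k\in S. \tag{7}
$$

Let

$$
\ell(i)=\max\{\lambda_c:c\in J,\ d(c,i)\le5\rho_c(i)\},
$$

with $\ell(i)=0$ if there is no such $c$. Order the suppliers by nonincreasing $\ell$, breaking ties by nonincreasing purity. We apply Proposition 2 with weights $w$ to the pairs $(N_a,B_a)$, $a\in J$. Given $i$ and $J'$, we show that an index $b\in J'$ of largest slope is a leader.

Let $a\in J'$ and $k\in N_a$ with $k\preceq i$. Choose $c\in J$ attaining $\ell(k)$. Then

$$
\lambda_a\le\lambda_b\le\ell(i)\le\ell(k)=\lambda_c.
$$

Put $u=\rho_a(k)\ge0$, $e=d(b,k)$ and $\delta=\lambda_c(\tilde p_i-\tilde p_k)^+$. Suppose, for a contradiction, that $\sigma_b(k)<e$.

*Step 1: $e<45u/14$.* We have $5\delta\le d(i,k)$. Otherwise $\tilde p_i>\tilde p_k$ and

$$
d(c,i)\le d(c,k)+d(i,k)\le5\rho_c(k)+5\delta=5\rho_c(i),
$$

so that $\ell(i)\ge\ell(k)$ and $i$ strictly precedes $k$.

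Also $d(i,k)\le\rho_a(i)+\rho_a(k)\le2u+\delta$. Hence $\delta\le u/2$, and

$$
e\le\rho_b(i)+d(i,k)\le\rho_b(k)+2u+2\delta\le\rho_b(k)+3u.
$$

Since $15\rho_b(k)\le\sigma_b(k)<e$, we get $e<45u/14$.

*Step 2: $e>7u/2$.* We have $\sigma_a(k)-d(a,k)\ge14u$. Applying (7) to $a$, first with $j'=j_b$ and then with $j'=j_c$, gives

$$
\sigma_{(j_b,\lambda_a)}(k)+e\ge14u,\qquad\sigma_{(j_c,\lambda_a)}(k)+d(c,k)\ge14u. \tag{8}
$$

Put $v=\rho_c(k)$, so that $0\le d(c,k)\le5v$. Since $0<\lambda_a\le\lambda_c$, the number $\rho_{(j_c,\lambda_a)}(k)$ lies between $R_{j_c}$ and $v$, and so is at most their sum. The second inequality in (8) therefore gives $14u\le30R_{j_c}+20v$. Applying (7) to $c$ with $j'=j_b$ yields

$$
\sigma_{(j_b,\lambda_c)}(k)+e\ge\sigma_c(k)-d(c,k)\ge15R_{j_c}+10v\ge7u.
$$

Thus the affine function $\lambda\mapsto\sigma_{(j_b,\lambda)}(k)+e$ is at least $7u$ at $\lambda_a$ and at $\lambda_c$, and hence at $\lambda_b$. It follows that $2e>\sigma_b(k)+e\ge7u$.

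The two steps give $49u<45u$, which is impossible. So $b$ is a leader, and Proposition 2 supplies $O$. For the last assertion, use Proposition 1 with $\alpha=1/(1+\varepsilon)$. ☐

## 3 Consequences: A Better Ratio, Two-Sided Specifications and Budgets

We continue to assume metric costs and one attribute. Call a vertex of $\{x\ge0:\sum_ix_i=1,\ \sum_ip_{ij}x_i\ge0\}$ an *extreme blend* of $j$. It uses at most two suppliers (compare [12, Proposition 1]), and there are $O(m^2)$ of them. Every finite value $\operatorname{cost}_j(O)$ is attained by one.

**Corollary 1** *FLwB has a deterministic polynomial-time approximation algorithm with ratio $K/(1-e^{-K/4})<6.44$.*

**Proof** We combine a disjunctive relaxation [2] with the random threshold of [15]. In the relaxation, each consumer chooses a probability distribution on its extreme blends that uses each supplier $i$ with probability at most $y_i$. Let $\bar d_j$ be its expected unit shipping cost, and minimize $f^{\mathsf T}y+\sum_jD_j\bar d_j$. This linear program has polynomial size.

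For $0<\alpha\le1$, let $R_j(\alpha)$ be the least $\theta$ such that the blend of $j$ costs at most $\theta$ with probability at least $\alpha$. By (3), every such blend uses a supplier from each cone of $j$ with radius $R_j(\alpha)$. Hence $y/\alpha$ supports $R(\alpha)$, and Theorem 1 gives a solution of cost at most

$$
\frac4\alpha f^{\mathsf T}y+K\sum_jD_jR_j(\alpha).
$$

Since $\int_0^1R_j(\alpha)\,d\alpha=\bar d_j$, the average of this bound over $\alpha\in[e^{-K/4},1]$ is at most $K/(1-e^{-K/4})$ times the value of the relaxation. The $R_j$ are left-continuous step functions, so the bound is minimized at the right end of one of polynomially many steps. We try them all. ☐

**Corollary 2** *Suppose that each consumer also has a maximum purity $\tilde p_j^{\max}\ge\tilde p_j^{\min}$, and that the instance is feasible. With the lifted blending inequalities for both limits, the integrality gap is at most $9+\sqrt{10}$.*

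**Proof** Apply Proposition 1 and Theorem 1 to each limit separately, negating the purities for the upper one, and open both sets. The fixed cost is at most $8f^{\mathsf T}y/\alpha$. Consumer $j$ has one blend that meets the lower limit and one that meets the upper limit, each of unit cost at most $K\bar d_j/(1-\alpha)$. Some convex combination of the two meets both limits. Take $\alpha=8/(8+K)$. ☐

**Corollary 3** *The problem of minimizing $\max_j\operatorname{cost}_j(O)$ subject to a budget $f(O)\le F$, when its optimum is finite, has a polynomial-time 30-approximation that respects the budget.*

**Proof** The optimum $\theta^*$ is the cost of an extreme blend, so it is one of $O(nm^2)$ candidates. For each candidate $\theta$, minimize $f^{\mathsf T}w$ over the vectors $w$ that support $R_j\equiv\theta$. This is a linear program with $O(mn)$ distinct constraints. At $\theta^*$ its value is at most $F$. Apply Theorem 2 to the least candidate with this property. ☐

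## 4 The Model with Two Attributes

Suppose now that purities are vectors in $\mathbb R^2$ and that each consumer has a minimum for each coordinate. Formulation (1) then has two blending constraints per consumer, with coefficients $p^1_{ij}$ and $p^2_{ij}$. Good computational results are reported in [12, Section 5] for applying the cuts to each attribute separately.

We consider a relaxation that is at least as strong. The *hull relaxation* requires, for each $j$, that $(x_{\cdot j},y)$ lie in the convex hull of the mixed-integer solutions for consumer $j$, with both attributes imposed together. It implies every valid single-consumer inequality.

**Theorem 3 (Logarithmic Gap for Two Attributes)** *Over feasible two-attribute instances with $m+n\le N$, the worst integrality gap of the hull relaxation is $\Theta(\log N)$. The lower bound holds with all locations on a line, unit demands, and $f_i\in\{0,1\}$.*

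**Sketch of Proof.** The upper bound is randomized rounding for set cover. For the lower bound we encode the point-covering instances of Pach and Tardos [11], with a consumer for each point and a supplier for each rectangle. The vertical coordinate becomes a location, and the horizontal coordinate becomes a specification just above a chord of a parabola. Free suppliers bring every consumer close to its specification. A rectangle supplier can make up the shortfall cheaply exactly when its rectangle contains the point. The appendix gives the full argument. ☐

## 5 Future Research

We do not claim that the constants in Theorems 1 and 2 are best possible. In particular, we do not know whether blending one attribute makes metric facility location strictly harder to approximate.

Our model has no capacities and no fixed charges on arcs. Adding them would unite it with the model of [12], and the proofs above do not cover that case. Finally, the instances in Theorem 3 use data of widely different magnitudes. It would be useful to bound the two-attribute gap in terms of the spread of the data.

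## Appendix

The proof of Theorem 3 uses the following result, which is [11, Lemma 2.1] with $c=4$ and $d=3r-4$.

**Proposition 3 (Pach and Tardos)** *Let $r\ge2$ and $L=3r-4$. There is a family $\mathcal R$ of $(L+1)4^{L-1}$ open rectangles in the unit square, each of the form*

$$
\big(q4^{-h},(q+1)4^{-h}\big)\times\big(s4^{h-L},(s+1)4^{h-L}\big)
$$

*with integers $q,s$ and $0\le h\le L$, that has the following property. Any subfamily that covers all points lying in exactly $r$ members of $\mathcal R$ has at least $|\mathcal R|/2$ members.*

**Proof of Theorem 3.** *Upper bound.* Let $(x,y)$ be feasible for the hull relaxation, and put $\bar d_j=\sum_id_{ij}x_{ij}$. Write $(x_{\cdot j},y)$ as a convex combination of mixed-integer solutions. Those of unit shipping cost at most $2\bar d_j$ have total weight at least $1/2$. Formula (3) holds with two nonnegative multipliers, so every set

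$$
\{i:d_{ij}\le2\bar d_j+\mu_1p^1_{ij}+\mu_2p^2_{ij}\},\qquad\mu_1,\mu_2\ge0,
$$

has $y$-weight at least $1/2$. For each $j$, these sets are determined by an arrangement of at most $m$ lines, so there are $E=O(nm^2)$ of them in all.

Open each supplier independently with probability $\min\{1,2\ln(2E)\,y_i\}$. Each set is missed with probability at most $1/(2E)$, so all are met with probability at least $1/2$. Some outcome $O$ therefore meets them all and has $f(O)\le4\ln(2E)f^{\mathsf T}y$. By duality, $\operatorname{cost}_j(O)\le2\bar d_j$ for all $j$.

*Lower bound.* Take $\mathcal R$ from Proposition 3. Among the points lying in exactly $r$ rectangles, choose one for each set of $r$ rectangles that occurs. These points are the consumers, with unit demands. The grid of spacing $4^{-L}$ shows that $1\le n\le(2\cdot4^L+1)^2$.

Rank their distinct horizontal coordinates $0,\dots,T-1$. Describe a consumer by its rank $t$ and its vertical coordinate $\eta$. Each rectangle that contains a consumer becomes a supplier $i$ with $f_i=1$. Let $h_i$ be its parameter $h$, let $V_i$ be its vertical side, and let $[t_i^-,t_i^+]$ be the range of ranks in its horizontal side. Set

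$$
M=8n|\mathcal R|,\qquad Q=4^{L+1},\qquad H=2QM^{2T},\qquad\Delta_i=QH^{h_i+1}.
$$

*Locations.* Place consumer $(t,\eta)$ on the real line at

$$
z(\eta)=\sum_{g=0}^LH^{g+2}\big(\lfloor4^{L-g}\eta\rfloor+\lceil4^{L-g}\eta\rceil\big).
$$

Every term is nondecreasing in $\eta$. The terms with $g\ge h_i$ are constant on $V_i$, and the others together vary by at most $\Delta_i$ there. The term $g=h_i$ changes by at least $H^{h_i+2}$ when $\eta$ leaves $V_i$.

Place supplier $i$ at $\min z(V_i)-\Delta_i$. For $j=(t,\eta)$ we then have

$$
\Delta_i\le d_{ij}\le2\Delta_i\quad\text{if }\eta\in V_i,\qquad d_{ij}\ge H^{h_i+2}-\Delta_i\ge M^{2T}\Delta_i\quad\text{otherwise}. \tag{9}
$$

*Purities.* Put $\varepsilon_t=M^{-2t-1}$ and $W_i=\Delta_iM^{-2t_i^-}$. Note that $W_i\ge M^2\ge2T^2$.

- A consumer of rank $t$ requires purity at least $\big(t+\tfrac12,\ -t^2-t-\tfrac12+\varepsilon_t\big)$.
- At every consumer location, add suppliers with fixed cost 0 and purities $(s,-s^2)$ for $s=0,\dots,T$.
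- Rectangle supplier $i$ has purity $\tilde p_i=W_i\,(-1,\ 2t_i^++2)$.

The affine function $\pi_t(p)=(2t+1)p^1+p^2-t(t+1)$ is increasing in both attributes. It equals $\varepsilon_t$ at the requirement of rank $t$, so every feasible blend for that rank has $\pi_t\ge\varepsilon_t$. At a free supplier it equals $-(s-t)(s-t-1)\le0$. At a rectangle supplier,

$$
\pi_t(\tilde p_i)=W_i(2t_i^+-2t+1)-t(t+1),
$$

which is negative if $t>t_i^+$ and lies in $[W_i/2,\,2TW_i]$ otherwise. We will also use the identity

$$
\varepsilon_t\Delta_i/W_i=M^{2(t_i^--t)-1}. \tag{10}
$$

*A covered consumer is cheap to serve.* Suppose that rectangle $i$ contains $j=(t,\eta)$. Take the fraction $\phi=\varepsilon_t/\pi_t(\tilde p_i)\le2\varepsilon_t/W_i$ from $i$. Take the rest from the local free suppliers $s=t$ and $s=t+1$, mixed to have first attribute

$$
\frac{t+\frac12+\phi W_i}{1-\phi}.
$$

This number lies in $[t,t+1]$, because $\phi(W_i+t+1)\le4\varepsilon_t\le1/2$. The whole blend has first attribute $t+\frac12$ and $\pi_t=\varepsilon_t$, so it meets both requirements with equality. By (9) and (10), it costs $\phi d_{ij}\le4/M$.

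*An uncovered consumer is expensive to serve.* Suppose that no open rectangle contains $j=(t,\eta)$. Every open supplier with $\pi_t(\tilde p_i)>0$ is then a rectangle supplier with $t<t_i^-$ or $\eta\notin V_i$. In either case, (9), (10) and $t\le T-1$ give

$$
\varepsilon_td_{ij}\ge MW_i\ge\frac{M}{2T}\,\pi_t(\tilde p_i).
$$

The inequality between the outer terms is trivial when $\pi_t(\tilde p_i)\le0$. Multiplying by $x_{ij}$ and summing shows that every feasible blend costs at least $M/(2T)\ge|\mathcal R|$.

*The gap.* An integer solution either leaves a consumer uncovered or, by Proposition 3, opens at least $|\mathcal R|/2$ rectangles. It therefore costs at least $|\mathcal R|/2$.

For a fractional solution, set $y_i=1/r$ on rectangle suppliers and $y_i=1$ on free suppliers, and let each consumer average its $r$ cheap blends. This point lies in the hull relaxation, since each single-consumer hull is closed under increasing $y$ within $[0,1]^S$. Its cost is at most $|\mathcal R|/r+4n/M\le2|\mathcal R|/r$.

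The gap is thus at least $r/4$. Since $m\le|\mathcal R|+n(n+1)$, we have $m+n=2^{O(r)}$, and the lower bound follows. ☐
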